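\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Area}{\mathrm{Area}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Unavoidable Learning Curves of Batch Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax analyses of batch policy optimization choose a new hard instance for every sample size. We ask how hard a single instance can be across all sample sizes, assuming only that the data cover an optimal policy. Suppose there are $N$ policies and the importance-weighted reward of the optimal one has second moment at most $\sigma^2$. Plot regret against $\sqrt n$. The familiar rate $\sigma\sqrt{2\log N/n}$ says that each rectangle under this curve has area at most $\sigma\sqrt{2\log N}$. We give a pessimistic algorithm for which the \emph{entire area} under the curve obeys the same bound. For large $N$ this is the only constraint: every nonincreasing curve of smaller area can be forced on every algorithm. When $\sigma$ is only known to lie in $[1,\rho]$, the optimal ratio of area to $\sigma$ is $(1+o(1))\sqrt{2\log(N\rho)}$, and an explicit algorithm attains it. Finally, in Markov decision processes with unknown dynamics, $N$ candidate models and single-policy concentrability $C$, area $8\sqrt{C\log N}$ is achievable for every horizon.
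\end{abstract}

\section{Introduction}

In batch policy optimization a learner picks a policy from logged data and cannot collect more. \citet{xiao} asked in what sense an algorithm for this task can be optimal. They found that minimax regret does not separate pessimism from optimism, and that instance-by-instance optimality is unattainable. They then proposed to measure regret against the difficulty of predicting the optimal value. Under this weighted criterion, pessimism is optimal for finite-armed bandits up to a factor of $\sqrt{\log n}$.

The weighted criterion is still a worst case at one sample size, as are the single-policy coverage guarantees that followed it. Their hard instances have gaps of order $1/\sqrt n$, so the instance changes with $n$. A practitioner has one instance and a growing dataset. Can that instance remain hard as the data accumulate? Which learning curves can it force on the learner?

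We answer these questions through the area under the regret curve, with $\sqrt n$ on the horizontal axis. Existing $1/\sqrt n$ bounds do not control this area, because their sum diverges logarithmically.

\emph{First}, we determine the unavoidable learning curves. A pessimistic algorithm has area at most $\sigma\sqrt{2\log N}$ on every instance (Corollary~\ref{cor:main}). The bound has no lower-order terms, and suboptimal policies may have infinite variance or no coverage at all. Conversely, as $N$ grows, any nonincreasing curve with smaller area is a lower bound for all algorithms at all sample sizes at once (Theorem~\ref{thm:curves}).

\emph{Second}, we solve the weighted minimax problem for whole learning curves, including its leading constant. The algorithm does not know how well the optimal policy is covered, and we identify the exact cost of not knowing (Theorems~\ref{thm:adapt} and~\ref{thm:price}).

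\emph{Third}, we show that the phenomenon does not rely on importance weighting. It holds in model-based reinforcement learning under single-policy concentrability, with no dependence on the horizon (Theorem~\ref{thm:mdp}).

Section~\ref{sec:setup} fixes notation, and Sections~\ref{sec:area} to~\ref{sec:mdp} treat the three contributions. Earlier work is discussed in Section~\ref{sec:related}. All proofs are in the appendix.

\section{Problem setup}\label{sec:setup}

Let $\Pi$ be a class of $N\ge2$ policies with finite values $V(\pi)$, and let $V^*=\max_\pi V(\pi)$. The learner sees i.i.d.\ records $z_1,\dots,z_n$. For each policy it knows a \emph{score} function $Y_\pi$ with
\[
Y_\pi(z)\ge0,\qquad \EE Y_\pi(z)\le V(\pi).
\]
Set $\sigma_\pi^2=\EE Y_\pi(z)^2$ if $\EE Y_\pi(z)=V(\pi)$, and $\sigma_\pi=\infty$ otherwise. Let $\sigma_*$ be the smallest $\sigma_\pi$ among optimal policies.

The main example is a contextual bandit with a known logging policy $\nu$ and rewards in $[0,1]$. There $z=(x,a,r)$ and $Y_\pi(z)=r\,\pi(a|x)/\nu(a|x)$. Policies that use unlogged actions are allowed, and $\sigma_\pi^2$ is at most the concentrability coefficient $\sup\pi/\nu$. For a finite-armed Bernoulli bandit, $\sigma_*/\sqrt n=\sqrt{V^*/(n\nu(a^*))}$. This is the counterpart of the weight $1/\sqrt{n_{a^*}}$ used by \citet{xiao}.

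An algorithm specifies a possibly randomized output $\hat\pi_n$ for every $n\ge0$. Its regret on a given instance is $\cR_n=V^*-\EE V(\hat\pi_n)$.

\begin{definition}[Area]
The area of an algorithm on an instance is
\[
\Area=\sum_{n\ge0}w_n\cR_n,\qquad w_n=\frac1{\sqrt{4n+2}}\,.
\]
\end{definition}

This is a discrete form of $\int\cR_n\,d\sqrt n$. Indeed, $w_n\le\sqrt{n+1}-\sqrt n$ and $\sum_{n\le m}w_n\sim\sqrt m$. A finite class may have finite area for trivial reasons, since its gaps are eventually resolved. Our concern is the size of the area, uniformly over all gaps.

\section{Area Analysis}\label{sec:area}

\subsection{Upper Bound}

The algorithm has levels $j=1,\dots,J$, with parameters $b_1\ge\dots\ge b_J>0$ and $q_1,\dots,q_J>0$. Put $\Phi_0=-\infty$. For a real array $x=(x_{j\pi})$ define
\begin{equation}\label{eq:phi}
\Phi_j(x)=\frac1{b_j}\log\Big(e^{b_j\Phi_{j-1}(x)}+q_j\sum_{\pi\in\Pi}e^{b_jx_{j\pi}}\Big),\qquad\Phi=\Phi_J .
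\end{equation}
The function $\Phi$ is convex, and its gradient is a probability vector on the pairs $(j,\pi)$. Given $n$ records, the algorithm takes three steps.
\begin{enumerate}
\item Draw $\tau$ from the Gamma distribution with shape $n+\frac12$ and scale $1$. Set $\eta=\tau^{-1/2}$.
\item Compute the indices $x_{j\pi}=b_j^{-1}\sum_{i\le n}\log\big(1+b_j\eta Y_\pi(z_i)\big)$.
\item Sample $(j,\pi)$ from $\nabla\Phi(x)$ and return $\pi$.
\end{enumerate}
Here $\eta\approx1/\sqrt n$. The quantity $x_{j\pi}/(n\eta)$ is a logarithmically smoothed value estimate, as in \citet{sakhi}. It is pessimistic: to second order, it subtracts $b_j\eta/2$ times the empirical second moment from the mean score.

\begin{theorem}\label{thm:main}
Let
\[
B_\pi=\Phi(0)+\min_{j\le J}\Big\{\frac{\log(1/q_j)}{b_j}+\frac{b_j\sigma_\pi^2}{2}\Big\}.
\]
On every instance, the algorithm satisfies
\begin{enumerate}
\item[(a)] $\Area\le B_\pi$ for every optimal policy $\pi$;
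\item[(b)] $V(\pi)-\EE V(\hat\pi_n)\le B_\pi\sqrt{n+1/2}\,/n$ for every policy $\pi$ and every $n\ge1$.
\end{enumerate}
\end{theorem}

Part (b) is the usual kind of guarantee for pessimism. Part (a) says that the same constant pays for all sample sizes together. Taking $J=1$ and $q_1=1/N$ gives the simplest form.

\begin{corollary}\label{cor:main}
Let $b=\sqrt{2\log N}/\sigma$, and return $\pi$ with probability proportional to $\prod_{i\le n}(1+b\eta Y_\pi(z_i))$. On every instance with $\sigma_*\le\sigma$,
\[
\sum_{n\ge0}\frac{\cR_n}{\sqrt{4n+2}}\le\sigma\sqrt{2\log N}\,.
\]
\end{corollary}

The proof follows $\EE\Phi$ as records arrive at Poisson times and $\eta$ decays like $t^{-1/2}$. Let $\varphi(u)$ be the potential when the scores of the newest record are multiplied by $u$. Its arrival adds $\varphi(1)-\varphi(0)$. By exchangeability, the decay of $\eta$ removes $\varphi'(1)/2$. The logarithm in the index and the ordering of the $b_j$ make $\varphi'$ convex. The trapezoid inequality then bounds the net change by $\varphi'(0)/2$, whose mean is controlled by the value of the returned policy. No variance term is left to accumulate.

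\subsection{Lower Bound}

Corollary~\ref{cor:main} gives an instance a fixed budget of regret. The next result shows that the budget can be spent in any nonincreasing shape.

\begin{theorem}\label{thm:curves}
Fix $\sigma>0$ and a nonincreasing function $r:[0,\infty)\to[0,\infty)$ with bounded support. Consider the inequality
\begin{equation}\label{eq:curve}
\cR_n\ge\sigma\sqrt{\frac{2\log N}{m}}\;r\Big(\sqrt{\frac nm}\Big)\qquad\text{for all }n\ge0 .
\end{equation}
\begin{enumerate}
\item[(a)] Suppose $\int r<1$. For all large $N$, and then all large $m$, there is a Bernoulli contextual bandit with uniform logging, at most $N$ policies and $\sigma_*=\sigma$ on which every algorithm satisfies \eqref{eq:curve}. Here $\cR_n$ is averaged over relabelings of the actions within each context.
\item[(b)] Suppose $\int r>1$ and $m$ is large. Then \eqref{eq:curve} fails for the algorithm of Corollary~\ref{cor:main}, under any average over instances with at most $N$ policies and $\sigma_*\le\sigma$.
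\end{enumerate}
\end{theorem}

The average in (a) only prevents the algorithm from guessing the answer. An algorithm that ignores action labels suffers \eqref{eq:curve} on a single instance.

\paragraph{Discussion.}
A minimax lower bound at one sample size corresponds to a rectangular $r$. Such an instance spends its whole budget at once. Write $B=\sigma\sqrt{2\log N}$, and suppose the algorithm of Corollary~\ref{cor:main} has $\cR_n\ge cB/\sqrt{n+1/2}$ on a set $S$ of sample sizes. Then $\sum_{n\in S}1/(n+\frac12)\le2/c$. Thus one instance can stay within a factor $c$ of the worst-case rate for only $O(1/c)$ doublings of the dataset, however large the policy class is.

\section{Weighted Minimax Analysis}\label{sec:weighted}

Corollary~\ref{cor:main} needs a bound on $\sigma_*$. The weighted criterion asks for one algorithm whose performance scales with $\sigma_*$, whatever its value. The levels in \eqref{eq:phi} provide this.

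\begin{theorem}\label{thm:adapt}
For each $\gamma\in(0,\frac12]$ there is an explicit algorithm, depending only on $\gamma$ and the scores, that satisfies both parts of Theorem~\ref{thm:main} with
\[
B_\pi=1+(1+\gamma)^2\,\bar\sigma_\pi\sqrt{2\log(2N\bar\sigma_\pi/\gamma^2)},\qquad\bar\sigma_\pi=\max(1,\sigma_\pi).
\]
\end{theorem}

The factor $\bar\sigma_\pi$ inside the logarithm cannot be removed. An algorithm that does well when the optimal policy is well covered must demand extra evidence from poorly covered ones.

\begin{theorem}\label{thm:price}
For every $c<1$ there is an $L_0$ with the following property. Let $N\ge2$, $\sigma\ge1$ and $B>0$ satisfy $L:=\log(N\sigma/B)\ge L_0$. Then there is a logging policy on $N$ Bernoulli arms such that any algorithm with $\Area\le B$ whenever $\sigma_*\le1$ has $\Area\ge c\,\sigma\sqrt{2L}$ on some instance with $\sigma_*\le\sigma$.
\end{theorem}

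\begin{definition}[Weighted Minimax Area]
For $\rho\ge1$, let $W(N,\rho)$ be the infimum of those $W$ such that, for any $N$ score functions, some algorithm has $\Area\le W\max(1,\sigma_*)$ on all instances with $\sigma_*\le\rho$.
\end{definition}

\begin{corollary}\label{cor:W}
As $N\rho\to\infty$, we have $W(N,\rho)=(1+o(1))\sqrt{2\log(N\rho)}$.
\end{corollary}

The area also separates the index algorithms of \citet{xiao} exactly. Take $k\ge2$ unit-variance Gaussian arms with counts $n_i=n\nu_i$, and let $n=\lambda^2$ range over the positive reals. The sample means are $\hat\mu_i=\mu_i+s_ig_i/\lambda$, where $s_i=\nu_i^{-1/2}$ and the $g_i$ are independent standard normal variables. A vector $p\in\mathbb R^k$ defines the rule $\arg\max_i(\hat\mu_i-p_i/\lambda)$. Their index $\hat\mu_i+\alpha/\sqrt{n_i}$ is the case $p=-\alpha s$.

\begin{proposition}\label{prop:gauss}
On every instance with a unique optimal arm $a$,
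\[
\int_0^\infty\cR_{\lambda^2}\,d\lambda=p_a+\EE\max_i(s_ig_i-p_i).
\]
Let $\alpha_0<0$ be the root of $\EE\max_is_i(g_i+\alpha)=0$. The rule $p=-\alpha_0s$ has area $|\alpha_0|s_a$ on every such instance. Up to an additive constant, it is the unique $p$ that minimizes the worst-case ratio of area to $s_a$.
\end{proposition}

In this model the area does not depend on the gaps. The greedy rule pays $\EE\max_is_ig_i$ everywhere. One level of pessimism pays exactly in proportion to the standard error of the optimal value.

\section{Unknown Dynamics}\label{sec:mdp}

Theorem~\ref{thm:main} applies to episodic problems through trajectory importance weights, but $\sigma_*$ may then be exponential in the horizon. A different argument avoids this.

Let $\cM$ be a class of $N\ge2$ Markov decision processes with horizon $H$, a common initial state, and finite sets of states, actions and nonnegative rewards. Model $M$ has kernels $P^M_h(y|s,a)$ for the outcome $y=(r,s')$. The total reward lies in $[0,1]$ under every model and policy. One record contains $H$ independent transitions. The $h$-th has $(s,a)\sim\mu_h$ and $y\sim P_h^M(\cdot|s,a)$, where $\mu$ is known.

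For each $M$, fix a deterministic optimal Markov policy $\pi_M$. Let $d_h^M$ and $V_h^M$ be its occupancy measures and value functions in $M$. Define
\[
C_M=\max_{h,s,a}\frac{d_h^M(s,a)}{\mu_h(s,a)},\qquad
\sigma_M^2=\sum_{h,s,a}\frac{d_h^M(s,a)^2}{\mu_h(s,a)}\operatorname{Var}_M\big(r+V_{h+1}^M(s')\mid h,s,a\big),
\]
with $0/0=0$. The first is the single-policy concentrability. The second is the Cram\'er--Rao variance for evaluating $\pi_M$ \citep{jiangli}.

\begin{theorem}\label{thm:mdp}
For any $C\ge1$, $\sigma>0$ and integer $n_0\ge1$, there is an algorithm such that
\[
\sum_{n\ge n_0}w_n\cR_n\le2\sigma\sqrt{\log N}+\frac{11\,C\log N}{\sqrt{n_0}}
\]
for every $M\in\cM$ with $C_M\le C$ and $\sigma_M\le\sigma$. In particular, some algorithm has $\Area\le8\sqrt{C\log N}$ for every $M\in\cM$ with $C_M\le C$.
\end{theorem}

After a burn-in period, all remaining regret is therefore governed by the difficulty of evaluating the optimal policy. The proof bounds the Bayesian area of posterior sampling and applies minimax duality. Unlike the earlier algorithms, this one is not explicit.

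\section{Related work}\label{sec:related}

Guarantees for pessimism at a fixed sample size are well developed. They cover tabular problems \citep{rashidinejad}, linear problems \citep{jin,li}, and model classes \citep{uehara}, including horizon-free bounds \citep{wang}. For general policy classes, \citet{gabbianelli} and \citet{sakhi} need coverage of the optimal policy only, and \citet{ryu} avoid tuning through betting. Our index is the logarithmic smoothing of \citet{sakhi}, which is related to the estimator of \citet{catoni}. Theorem~\ref{thm:main}(b) adapts the standard PAC-Bayesian argument of this literature. These fixed-sample bounds have infinite area.

For a fixed distribution, \citet{luedtke} prove $o_P(n^{-1/2})$ regret in policy learning under overlap. \citet{hanneke} characterize when agnostic classification admits the rate $o(n^{-1/2})$. Those results treat infinite classes, but are asymptotic and not uniform over instances. Universal lower bounds of this kind hold for infinitely many $n$, whereas Theorem~\ref{thm:curves} prescribes the whole curve.

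The closest results in spirit are the area identities of \citet{pathak} and \citet{zadik}. They express a Gaussian width as an integrated estimation error. Proposition~\ref{prop:gauss} applies the same envelope argument to regret. That argument needs the normalized noise to have the same law at every sample size, which fails for logged data. The proof of Theorem~\ref{thm:main}(a) uses no Gaussian approximation.

Several tools are borrowed. The potential \eqref{eq:phi} is a nested logit \citep{mcfadden}. Lemma~\ref{lem:shape} uses the closure properties of Bernstein functions, truncated at the third derivative. Lemma~\ref{lem:needle} is a standard strong-converse argument. Theorem~\ref{thm:mdp} draws on the information-theoretic analysis of posterior sampling \citep{russo} and on its combination with minimax duality \citep{bubeck}.

\section{Conclusion}

Under single-policy coverage, the constant that bounds regret at one sample size also bounds the area under the whole learning curve. For large policy classes, this area is the only restriction on the nonincreasing curves that an instance can force. Pessimism attains the optimal area, and it attains the optimal weighted area when coverage is unknown.

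Our results concern finite classes, and the constants are shown to be sharp only as $N$ or $N\rho$ grows. For unknown dynamics, an explicit algorithm that needs neither $\mu$ nor $C$ remains to be found.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proofs for Section~\ref{sec:area}}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\ell_j(y)=b_j^{-1}\log(1+b_jy)$.

\begin{lemma}\label{lem:shape}
Fix an array $x$ and a vector $y\in[0,\infty)^\Pi$. For $u\ge0$ let $\varphi(u)=\Phi\big((x_{j\pi}+\ell_j(uy_\pi))_{j,\pi}\big)$. Then $\varphi'$ is nonnegative, nonincreasing and convex. In particular,
\begin{equation}\label{eq:trap}
\varphi(1)-\varphi(0)\le\tfrac12\big(\varphi'(0)+\varphi'(1)\big).
\end{equation}
\end{lemma}

\begin{proof}
Call a smooth function $f$ \emph{alternating} if $f'\ge0$, $f''\le0$ and $f'''\ge0$. Sums of alternating functions are alternating. So are compositions, because
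\[
(g\circ f)''=g''f'^2+g'f'',\qquad(g\circ f)'''=g'''f'^3+3g''f'f''+g'f''' .
\]
Let $Z_j(u)>0$ be $e^{b_j\Phi_j}$ evaluated at the array in the definition of $\varphi(u)$. Then
\[
Z_j(u)=Z_{j-1}(u)^{b_j/b_{j-1}}+q_j\sum_\pi e^{b_jx_{j\pi}}(1+b_juy_\pi),
\]
where the first term is absent for $j=1$. The sum is affine in $u$ with nonnegative slope. The map $v\mapsto v^\beta$ is alternating on $(0,\infty)$ for $0<\beta\le1$. By induction, every $Z_j$ is alternating. The logarithm is alternating too, and hence so is $\varphi=b_J^{-1}\log Z_J$. Inequality \eqref{eq:trap} is the trapezoid inequality for the convex function $\varphi'$.
\end{proof}

Let $x^n(\eta)$ be the array of indices computed from $n$ records at a fixed $\eta>0$. Define
\[
f_n(\eta)=\EE\,\Phi(x^n(\eta)),\qquad v_n(\eta)=\EE\sum_{j,\pi}\partial_{j\pi}\Phi(x^n(\eta))\,V(\pi).
\]
Then $\EE V(\hat\pi_n)=\EE v_n(\tau^{-1/2})$.

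Fix a level $j$ and a policy $\pi$ with $\sigma_\pi<\infty$. We have $\Phi(x)\ge x_{j\pi}-b_j^{-1}\log(1/q_j)$, and $\ell_j(y)\ge y-b_jy^2/2$ for $y\ge0$. Therefore
\begin{equation}\label{eq:low}
f_n(\eta)\ge n\eta V(\pi)-n\eta^2\,\frac{b_j\sigma_\pi^2}{2}-\frac{\log(1/q_j)}{b_j}.
\end{equation}
By Jensen's inequality, we also have
\begin{equation}\label{eq:gamma}
\EE\sqrt\tau=\frac{n!}{\Gamma(n+1/2)}\le\sqrt{n+1/2}.
\end{equation}

\paragraph{Part (a).}
\emph{Step 1: one record.} Apply Lemma~\ref{lem:shape} with $x=x^n(\eta)$ and with $y$ equal to $\eta$ times the score vector of $z_{n+1}$. We claim that
\begin{equation}\label{eq:three}
\begin{gathered}
f_{n+1}(\eta)-f_n(\eta)=\EE[\varphi(1)-\varphi(0)],\qquad
\eta f_{n+1}'(\eta)=(n+1)\,\EE\varphi'(1),\\
\EE\varphi'(0)\le\eta\,v_n(\eta).
\end{gathered}
\end{equation}
The first relation holds by definition.

For the second, give each of the $n+1$ records its own multiplier $u_i$. Then $\eta\,\partial_\eta$ acts as $\sum_i\partial_{u_i}$ at $u_1=\dots=u_{n+1}=1$. By exchangeability, each term has mean $\EE\varphi'(1)$. Differentiation under the expectation is allowed, because the $\eta$-derivative of $\Phi(x^{n+1}(\eta))$ lies between $0$ and the sum of all scores of all records, which is integrable.

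The third relation holds because $z_{n+1}$ is independent of $x^n(\eta)$ and each mean score is at most the corresponding value.

\emph{Step 2: Poisson time.} Let $p_n(t)=e^{-t}t^n/n!$ and
\[
F(t)=\sum_{n\ge0}p_n(t)f_n(t^{-1/2}).
\]
Since $0\le\varphi'\le\varphi'(0)$, the relations \eqref{eq:three} give $0\le f_n(\eta)-\Phi(0)\le n\eta V^*$ and $0\le f_n'(\eta)\le nV^*$. Hence $F$ is continuously differentiable on $(0,\infty)$ and may be differentiated term by term. Moreover $|F(t)-\Phi(0)|\le\sqrt t\,V^*$, so $F(0+)=\Phi(0)$.

Use $p_n'=p_{n-1}-p_n$ and $(n+1)p_{n+1}(t)=tp_n(t)$. With $\eta=t^{-1/2}$,
\[
F'(t)=\sum_{n\ge0}p_n(t)\Big[f_{n+1}(\eta)-f_n(\eta)-\frac{\eta f_{n+1}'(\eta)}{2(n+1)}\Big].
\]
By \eqref{eq:three}, the bracket equals $\EE[\varphi(1)-\varphi(0)-\varphi'(1)/2]$. By \eqref{eq:trap}, this is at most $\EE\varphi'(0)/2\le\eta v_n(\eta)/2$. Thus
\[
F'(t)\le\frac1{2\sqrt t}\sum_{n\ge0}p_n(t)\,v_n(t^{-1/2}).
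\]

\emph{Step 3: integration.} Averaging \eqref{eq:low} over $n$ gives
\[
F(T)\ge\sqrt T\,V(\pi)-\frac{b_j\sigma_\pi^2}2-\frac{\log(1/q_j)}{b_j}.
\]
Choose the best $j$. For every $T>0$,
\[
\int_0^T\sum_{n\ge0}p_n(t)\big(V(\pi)-v_n(t^{-1/2})\big)\frac{dt}{2\sqrt t}
\le\sqrt T\,V(\pi)-F(T)+\Phi(0)\le B_\pi .
\]
If $\pi$ is optimal, every term is nonnegative. We may then let $T\to\infty$ and exchange the sum and the integral. The function $p_n(t)/(2\sqrt t)$ is the Gamma$(n+\frac12)$ density times $c_n=\Gamma(n+\frac12)/(2\,n!)$. Hence $\sum_nc_n\cR_n\le B_\pi$. Finally, $c_n\ge w_n$ by \eqref{eq:gamma}.

\paragraph{Part (b).}
Let $\tilde x$ be obtained from $x^n(\eta)$ by subtracting from each entry $n\eta$ times the value of its policy. Since $1+u\le e^u$, every level-$l$ entry satisfies $\EE e^{b_l\tilde x_{l\pi'}}\le1$. Induction on $l$, with Jensen's inequality for the power $b_l/b_{l-1}\le1$, gives $\EE e^{b_l\Phi_l(\tilde x)}\le e^{b_l\Phi_l(0)}$. Hence $\EE\Phi(\tilde x)\le\Phi(0)$.

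By convexity, $\EE\Phi(\tilde x)\ge f_n(\eta)-n\eta v_n(\eta)$. Combining these bounds with \eqref{eq:low},
\[
V(\pi)-v_n(\eta)\le\frac{\Phi(0)+b_j^{-1}\log(1/q_j)}{n\eta}+\eta\,\frac{b_j\sigma_\pi^2}2 .
\]
The first numerator is nonnegative. Average over $\eta=\tau^{-1/2}$, using $\EE\tau^{-1/2}=\EE\sqrt\tau/n$ and \eqref{eq:gamma}. \qed

\subsection{Proof of Theorem~\ref{thm:curves}}

\begin{lemma}\label{lem:needle}
Fix $\delta\in(0,1)$, $u\in(0,\delta/2]$ and $L>0$. Suppose that $K$ context--action pairs, indexed by $[K]$, are each logged with probability $\nu>0$ and have Bernoulli rewards. Put
\[
\varepsilon=(1-\delta)\sqrt{\frac{2uL}{\nu m}} .
\]
Under $P_0$, all $K$ pairs have mean $u-\varepsilon$. Under $P_a$, pair $a$ has mean $u$ and nothing else changes. For all large $m$, every decision $\hat a$ based on $n\le m$ records satisfies
\[
\frac1K\sum_{a=1}^KP_a(\hat a=a)\le\frac8{\delta^2L}+\frac{e^{(1-\delta/2)L}}K\,P_0(\hat a\in[K]).
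\]
\end{lemma}

\begin{proof}
Let $\Lambda_a$ be the log-likelihood ratio of $P_a$ against $P_0$. Under $P_a$, it is a sum of $n$ i.i.d.\ terms. As $m\to\infty$, a Taylor expansion shows that each term has mean $(1+o(1))\chi/2$ and second moment $(1+o(1))\chi$, where
\[
\chi=\frac{\nu\varepsilon^2}{u(1-u)}=\frac{2(1-\delta)^2L}{(1-u)m}.
\]
Since $1-u>1-\delta$, for large $m$ and all $n\le m$ the sum has mean at most $(1-\delta)L$ and variance at most $2L$. Chebyshev's inequality gives $P_a(\Lambda_a>(1-\delta/2)L)\le8/(\delta^2L)$. Changing measure on the complementary event gives
\[
P_a(\hat a=a)\le\frac8{\delta^2L}+e^{(1-\delta/2)L}P_0(\hat a=a).
\]
Now average over $a$.
\end{proof}

\paragraph{Part (a).}
An upper Riemann sum gives $D\ge1$, positive numbers $h_j,t_j$ for $j\le D$, and $\delta\in(0,1)$ such that
\[
r(t)\le\sum_{j\le D}h_j\mathbb I\{t\le t_j\},\qquad\sum_{j\le D}h_jt_j=(1-\delta)^2 .
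\]
Put $\alpha_j=h_jt_j/(1-\delta)^2$, so that $\sum_j\alpha_j=1$.

Take $D$ equally likely contexts. Context $j$ has $K_j=\lfloor N^{\alpha_j}\rfloor$ uniformly logged actions, so there are at most $N$ deterministic policies. One action in context $j$ has mean $u_j$ and the others have mean $u_j-\varepsilon_j$, where
\[
u_j=\frac{\sigma^2D\alpha_j}{K_j},\qquad
\varepsilon_j=(1-\delta)\,\frac{\sigma D\alpha_j}{t_j}\sqrt{\frac{2\log N}m}.
\]
For large $N$ we have $u_j\le\delta/2$, and for large $m$ we then have $\varepsilon_j<u_j$. The optimal policy satisfies $\sigma_*^2=\sum_jK_ju_j/D=\sigma^2$.

Under a random relabeling, the best actions are independent and uniform. Fix $j$ and condition on the best actions of the other contexts. Apply Lemma~\ref{lem:needle} with $\nu=1/(DK_j)$, $L=\alpha_j\log N$, and $t_j^2m$ in place of $m$. The gap in the lemma is exactly $\varepsilon_j$. For $n\le t_j^2m$, any algorithm finds the best action of context $j$ with probability at most
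\[
\frac8{\delta^2\alpha_j\log N}+2N^{-\delta\alpha_j/2}.
\]
This is below $\delta$ for large $N$. A mistake in context $j$ costs $\varepsilon_j/D$. Hence, for all $n$, the average regret is at least
\[
\sum_j(1-\delta)\frac{\varepsilon_j}D\,\mathbb I\{n\le t_j^2m\}
=\sigma\sqrt{\frac{2\log N}m}\sum_jh_j\mathbb I\{\sqrt{n/m}\le t_j\},
\]
which gives \eqref{eq:curve}.

\paragraph{Part (b).}
As $m\to\infty$, the sum $m^{-1/2}\sum_nw_nr(\sqrt{n/m})$ tends to $\int r>1$. So \eqref{eq:curve} would force an average area above $\sigma\sqrt{2\log N}$, contradicting Corollary~\ref{cor:main}. \qed

\section{Proofs for Section~\ref{sec:weighted}}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
For $j\ge1$ set
\[
\rho_j=(1+\gamma)^j,\qquad L_j=\log(N/\gamma^2)+(1+\gamma)\log\rho_j,\qquad b_j=\frac{\sqrt{2L_j}}{\rho_j},\qquad q_j=e^{-L_j}.
\]
We have $L_j\ge\log8>2$ and $L_{j+1}-L_j\le2\gamma$. Thus $L_{j+1}/L_j\le1+\gamma$, and the $b_j$ decrease.

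Write $v^+=\max(v,0)$. From \eqref{eq:phi}, $\Phi_j(0)^+\le\Phi_{j-1}(0)^++Nq_j/b_j$. Hence, for every $J$,
\[
\Phi_J(0)\le\frac{\gamma^2}2\sum_{j\ge1}(1+\gamma)^{-\gamma j}=\frac{\gamma^2}{2((1+\gamma)^\gamma-1)}\le1,
\]
where we used $(1+\gamma)^\gamma-1\ge\gamma\log(1+\gamma)\ge\gamma^2/2$.

Suppose $\sigma_\pi<\infty$, and take the least $j\ge1$ with $\rho_j\ge\bar\sigma_\pi$. Then $\rho_j\le(1+\gamma)\bar\sigma_\pi$ and $L_j\le(1+\gamma)\log(2N\bar\sigma_\pi/\gamma^2)$. For every $J\ge j$, the constant in Theorem~\ref{thm:main} is at most $1+\rho_j\sqrt{2L_j}$. This is at most the claimed $B_\pi$.

It remains to let $J\to\infty$. Fix the data and $\eta$, and put $\theta_l=q_l\sum_\pi e^{b_l(x_{l\pi}-\Phi_l(x))}$. By the chain rule,
\[
\partial_{j\pi}\Phi_J(x)=q_je^{b_j(x_{j\pi}-\Phi_j(x))}\prod_{j<l\le J}(1-\theta_l).
\]
The indices are bounded uniformly in $l$. Also $\Phi_l\ge\Phi_1$, $b_l\le b_1$ and $\sum_lq_l<\infty$. So $\sum_l\theta_l<\infty$, and these probability vectors converge to a probability vector. The algorithm samples from the limit. Part (b) passes to the limit by bounded convergence, and part (a) by Fatou's lemma.
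\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Fix $\delta\in(0,1)$ and let $K=N-1$, $u=\delta/(2N)$ and $\nu=u/\sigma^2$. Log each of the arms $1,\dots,K$ with probability $\nu$. Log arm $0$ with the remaining probability, which is at least $1/2$. Use the instances $P_0,\dots,P_K$ of Lemma~\ref{lem:needle}, for which $\varepsilon=(1-\delta)\sigma\sqrt{2L/m}$. In all of them, give arm $0$ the mean $u-(1-\delta)\varepsilon$.

Under $P_0$, arm $0$ is optimal, $\sigma_*^2\le2u\le1$, and every other arm has gap $\delta\varepsilon$. The hypothesis therefore gives
\[
\sum_nw_nP_0(\hat\pi_n\in[K])\le\frac B{\delta\varepsilon}.
\]
Under $P_a$, arm $a$ is optimal, $\sigma_*^2=u/\nu=\sigma^2$, and every other arm has gap at least $(1-\delta)\varepsilon$. By Lemma~\ref{lem:needle}, the area averaged over $a\in[K]$ is at least
\[
(1-\delta)\varepsilon\Big[\Big(1-\frac8{\delta^2L}\Big)\sum_{n\le m}w_n-\frac{e^LB}{K\delta\varepsilon}\Big].
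\]
Now $e^LB/K=N\sigma/K\le2\sigma$. As $m\to\infty$, the limit of the last display is at least
\[
(1-\delta)^2\Big(1-\frac8{\delta^2L}\Big)\sigma\sqrt{2L}-\frac{2\sigma}\delta .
\]
Choose $\delta$ with $(1-\delta)^2>c$. Then choose $L_0$ so that this expression exceeds $c\,\sigma\sqrt{2L}$ for all $L\ge L_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W}]
For the upper bound, use Theorem~\ref{thm:adapt} with $\gamma=\min\{\frac12,1/\log(N\rho)\}$. For the lower bound, suppose some positive $W\le\sqrt{2\log(N\rho)}$ is achievable. Apply Theorem~\ref{thm:price} with $B=W$ and $\sigma=\rho$. Then $L\ge(1-o(1))\log(N\rho)$. For any fixed $c<1$, we obtain $W\ge c\sqrt{2L}$ once $N\rho$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $\Delta_i=\mu_a-\mu_i$ and $\psi(\lambda)=\max_i(s_ig_i-p_i-\lambda\Delta_i)$. The maximizer is the arm chosen at sample size $\lambda^2$. The function $\psi$ is piecewise linear, and its slope is minus the gap of that arm. The integral of this gap is therefore
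\[
\psi(0)-\psi(\infty)=\max_i(s_ig_i-p_i)-(s_ag_a-p_a).
\]
Taking expectations proves the identity.

The function $\alpha\mapsto\EE\max_is_i(g_i+\alpha)$ is continuous and strictly increasing. It is positive at $0$ and tends to $-\infty$ as $\alpha\to-\infty$. So it has a unique root $\alpha_0$, which is negative.

Shift any $p$ by a constant so that $\EE\max_i(s_ig_i-p_i)=0$. Its area is then $p_a$. Suppose $p\le|\alpha_0|s$, with strict inequality in some coordinate. Every arm attains the maximum with positive probability, so $\EE\max_i(s_ig_i-p_i)>0$, a contradiction. Hence either $p=|\alpha_0|s$, or $p_a>|\alpha_0|s_a$ for some $a$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mdp}}

Discard the models with $C_M>C$ or $\sigma_M>\sigma$, and assume that some remain. Let $V_M(\pi)$ be the value of $\pi$ in $M$. Define vectors indexed by $(h,s,a,y)$, where $y=(r,s')$:
\[
X_M=\sqrt{\mu_h(s,a)P_h^M(y|s,a)},\qquad
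T_M=2\,d_h^M(s,a)\sqrt{\frac{P_h^M(y|s,a)}{\mu_h(s,a)}}\,\big(r+V_{h+1}^M(s')-V_h^M(s)\big).
\]
Entries with $\mu_h(s,a)=0$ are set to zero.

Along a trajectory of $\pi_M$ in $M$, the terms $\delta_h=r_h+V_{h+1}^M(s_{h+1})-V_h^M(s_h)$ are martingale differences. They sum to $G-\EE G$, where $G\in[0,1]$ is the total reward. Hence
\begin{equation}\label{eq:T}
\|T_M\|^2=4\sigma_M^2\le4C_M\operatorname{Var}(G)\le C_M .
\end{equation}

\begin{lemma}\label{lem:lin}
If $C_{M'}\le C$, then for every $M$,
\[
V_{M'}(\pi_{M'})-V_M(\pi_{M'})\le\ip{X_{M'}-X_M,T_{M'}}+10C\|X_M-X_{M'}\|^2 .
\]
\end{lemma}

\begin{proof}
Write $P,P'$ for the kernels of $M,M'$. Let $\EE'$ be the expectation along a trajectory of $\pi_{M'}$ in $M'$. Put
\[
\xi_h=\sqrt{\frac{P_h(y_h|s_h,a_h)}{P_h'(y_h|s_h,a_h)}}-1,\qquad
\kappa_h=\sum_y\Big(\sqrt{P_h(y|s_h,a_h)}-\sqrt{P_h'(y|s_h,a_h)}\Big)^2 .
\]
Given the history up to $(s_h,a_h)$, the variable $\xi_h$ has mean $-\kappa_h/2$ and second moment at most $\kappa_h$. So $S=\sum_h(\xi_h+\kappa_h/2)$ is a sum of martingale differences. Both $\EE'S^2$ and $\EE'\sum_h\xi_h^2$ are at most
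\[
\bar\kappa:=\EE'\sum_h\kappa_h\le C\|X_M-X_{M'}\|^2 .
\]

The likelihood ratio $\Lambda=\prod_h(1+\xi_h)^2$ satisfies
\begin{equation}\label{eq:lr}
\Lambda\ge1+2S-S^2-\sum_h\kappa_h-8\sum_h\xi_h^2 .
\end{equation}
If all $\xi_h\ge-\frac12$, this follows from $\Lambda\ge1+\log\Lambda$ and $\log(1+\xi_h)\ge\xi_h-\xi_h^2$. Otherwise $8\sum_h\xi_h^2\ge2\ge1+2S-S^2$, and the right side is nonpositive.

Multiply \eqref{eq:lr} by $G\in[0,1]$ and take expectations:
\[
V_M(\pi_{M'})\ge\EE'[\Lambda G]\ge V_{M'}(\pi_{M'})+2\EE'[SG]-10\bar\kappa .
\]
With $\delta_h$ taken in $M'$, orthogonality of martingale differences gives
\[
2\EE'[SG]=2\sum_h\EE'[\xi_h\delta_h]=\ip{X_M-X_{M'},T_{M'}}.\qedhere
\]
\end{proof}

\emph{Step 1: total estimation error.} Draw $M$ from any prior on the remaining models, and write $X=X_M$ and $T=T_M$. Let $\bar X_n$ and $\bar T_n$ be their posterior means after $n$ records. Put $e_n=\EE\|X-\bar X_n\|^2$.

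Order the transitions by record and then by $h$. Let $Q_h$ be the law of the $h$-th transition of a record given $M$. Let $\bar Q_{n,h}$ be the predictive law of the $h$-th transition of record $n$, given all earlier transitions. The $h$-th block of $X$ is $\sqrt{Q_h}$, and $\sqrt{\bar Q_{n,h}}$ is a function of the first $n$ records. The posterior mean minimizes squared error, so
\[
e_n\le\sum_h\EE\big\|\sqrt{Q_h}-\sqrt{\bar Q_{n,h}}\big\|^2\le\sum_h\EE\,\mathrm{KL}(Q_h\|\bar Q_{n,h}),\qquad n\ge1 .
\]
Each term on the right is the conditional mutual information between $M$ and one transition, given the earlier ones. By the chain rule,
\begin{equation}\label{eq:info}
\sum_{n\ge1}e_n\le\log N .
\end{equation}

\emph{Step 2: posterior sampling.} After $n$ records, draw $M'$ from the posterior and return $\pi_{M'}$. Given the data, $M$ and $M'$ are i.i.d. The Bayesian regret is therefore $\EE[V_{M'}(\pi_{M'})-V_M(\pi_{M'})]$. By Lemma~\ref{lem:lin}, it is at most
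\[
\EE\ip{X-\bar X_n,T}+20Ce_n .
\]

Let $\alpha_k^2=\EE\|\bar X_k-\bar X_{k-1}\|^2$ and $\beta_k^2=\EE\|\bar T_k-\bar T_{k-1}\|^2$. By \eqref{eq:info}, $\bar X_n\to X$ in mean square. Orthogonality of martingale increments and \eqref{eq:T} give
\[
e_n=\sum_{k>n}\alpha_k^2,\qquad\sum_k\beta_k^2\le4\sigma^2,\qquad\EE\ip{X-\bar X_n,T}\le\sum_{k>n}\alpha_k\beta_k .
\]
We have $\sum_{n_0\le n<k}w_n\le\sqrt k-\sqrt{n_0}\le\sqrt{k-n_0}$. The Cauchy--Schwarz inequality yields
\[
\sum_{n\ge n_0}w_n\sum_{k>n}\alpha_k\beta_k
\le2\sigma\Big(\sum_{k>n_0}(k-n_0)\alpha_k^2\Big)^{1/2}
=2\sigma\Big(\sum_{n\ge n_0}e_n\Big)^{1/2}.
\]
Also $w_n\le1/(2\sqrt{n_0})$ for $n\ge n_0$. By \eqref{eq:info}, the prior mean of $\sum_{n\ge n_0}w_n\cR_n$ is at most
\[
U:=2\sigma\sqrt{\log N}+10\,C\log N/\sqrt{n_0}.
\]

\emph{Step 3: duality.} Let $U'>U$ be the bound in the theorem. To each algorithm associate the vector of its sums $\sum_{n\ge n_0}w_n\cR_n$ on the remaining models. The finite vectors form a set $\mathcal K$. It is convex because algorithms can be mixed, and nonempty by Step 2 with the uniform prior.

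Suppose no $v\in\mathcal K$ has all coordinates below $U'$. A separating hyperplane then gives a probability vector $\zeta$ with $\ip{\zeta,v}\ge U'$ for all $v\in\mathcal K$. Apply Step 2 to the mixture of $\zeta$ and the uniform prior, with weights $1-\epsilon$ and $\epsilon$. It gives a $v\in\mathcal K$ with $(1-\epsilon)\ip{\zeta,v}\le U$. For small $\epsilon$ this is a contradiction, which proves the first claim.

For the second claim, take $\sigma=\sqrt C/2$, which by \eqref{eq:T} excludes no model with $C_M\le C$. Take $n_0=\lceil11C\log N\rceil$. Since $C\log N\ge\log2$, we have $n_0\le12.5\,C\log N$. Regret is at most $1$, so the terms with $n<n_0$ contribute at most $\sqrt{n_0}$. Hence
\[
\Area\le\big(\sqrt{12.5}+1+\sqrt{11}\big)\sqrt{C\log N}\le8\sqrt{C\log N}.
\]
This completes the proof. \qed

\end{document}
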